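# Steering with Sampling Error: A Sharp Threshold for the Random Bellman Operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether the agent in Rust's (1997) random Bellman operator can exploit the sample on which the operator is built. We consider smooth finite-action problems on the $d$-dimensional torus with period length $h^2\to0$. The shocks have smooth, symmetric, compactly supported densities that do not depend on the state, and the number $N$ of sample points satisfies $Nh^d/|\log h|^3\to\infty$. If the action does not affect the shock distribution, the algorithm is always consistent. If it does, and the best available utility varies with the state, the algorithm is consistent if and only if $Nh^{d+2}\to\infty$. At the threshold it converges to the solution of a different Hamilton–Jacobi–Bellman equation. Below the threshold it converges, at every state, to the global maximum of the utility function.

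**Keywords:** dynamic programming, random Bellman operator, diffusion limit, maximization bias, stochastic homogenization

## 1. Introduction

This paper studies how an optimizing agent responds to the Monte Carlo sample used to solve the agent's own problem. A *discrete decision process* (DDP) has a continuous state $s$, a finite set $A$ of actions, a utility function $U$, a transition density $p$ and a discount factor $\beta$. Rust (1997) proposed drawing independent uniform states $s_1,\dots,s_N$ and computing the fixed point $\hat V$ of the normalized *random Bellman operator*

$$\hat\Gamma(V)(s)=\max_{a\in A}\left[U(s,a)+\beta\,\frac{\sum_kV(s_k)\,p(s_k|s,a)}{\sum_kp(s_k|s,a)}\right].\tag{1.1}$$

He remarked that maximization produces an upward bias, and that random points leave gaps and clusters. For a fixed problem the resulting error is $O_p(N^{-1/2})$. However, the same points are used in every period. The agent in effect knows where the gaps and clusters are, and has about $1/(1-\beta)$ periods in which to use them. Can the agent turn these irregularities into a systematic means of moving the state?

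We answer this question for discrete-time versions of diffusion control problems. A period has length $h^2$, so that $\beta=1-h^2$ and $U=h^2u$, and the state moves by

$$s_{t+1}=s_t+h^2b(s_t,a_t)+hz_{t+1},\qquad z_{t+1}\sim\varphi_{a_t}.\tag{1.2}$$

The state space is a torus of fixed dimension $d$, the functions $u$ and $b$ are smooth, and the densities $\varphi_a$ are smooth, even and compactly supported. As $h\to0$ the true value function tends to the solution $v$ of a Hamilton–Jacobi–Bellman (HJB) equation. The number of sample points reachable in one period is of order $m=Nh^d$. We assume throughout that $m/|\log h|^3\to\infty$, which makes every one-step transition law uniformly accurate.

If all the $\varphi_a$ coincide, we prove that nothing more is needed for $\hat V\to v$. Suppose instead that two of them differ in any way, and that $Nh^{d+2}=m(1-\beta)\to\lambda$. Then, uniformly in the state and in probability,

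$$\hat V\ \longrightarrow\ \begin{cases}v&\text{if }\lambda=\infty,\\ v_\lambda&\text{if }0<\lambda<\infty,\\ \max_{s,a}u(s,a)&\text{if }\lambda=0.\end{cases}\tag{1.3}$$

Here $v_\lambda$ is the nonrandom solution of an HJB equation in which the agent has an additional, spurious control over the drift. Unless $\max_au(s,a)$ is constant in $s$, we have $v_\lambda>v$ at every state. When $\lambda=0$, the computed value is that of an agent who can move to the best state at once and stay there.

The reason is as follows. Sampling perturbs the mean of each step by about $h/\sqrt m$, whereas the true drift is of order $h^2$. With a single shock distribution the sampled chain is nearly reversible, and the perturbations cancel along its path. With two distributions, each action on its own still has this property, but the agent can switch between them and destroy the cancellation. The mechanism resembles Parrondo's games (Harmer and Abbott, 1999), and it is a dynamic form of the optimizer's curse of Smith and Winkler (2006).

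Earlier analyses of (1.1) do not reach this range. In our setting Rust's error bound tends to zero only if $Nh^{2d+4}\to\infty$. Kristensen, Mogensen, Moon and Schjerning (2021) derive limit distributions for a fixed model, and observe that concentrated transitions waste sample points. Bray (2022) studies the restrictions needed for tractability as $d$ grows. Javeed and Milz (2026) study time-discretized control in which the shocks, rather than the states, are sampled.

The closest results concern operators on random geometric graphs. Graph Laplacians are pointwise consistent when $Nh^{d+2}/\log N\to\infty$ (Hein, Audibert and von Luxburg, 2007), and the usual argument for monotone schemes extends this sufficient condition to Bellman equations. For the linear problem the condition is known to be wasteful, since spectra converge almost down to the connectivity threshold (García Trillos and Slepčev, 2018). Calder (2019) and Arroyo, Blanc and Parviainen (2024) prove convergence of nonlinear dynamic programming equations on random points, for considerably larger samples. We remove the logarithm from the sufficient condition, prove that what remains is necessary when shocks are controlled, and identify the limits when it fails. We know of no earlier result of the last two kinds.

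Section 2 describes the model and a maximum principle. Section 3 analyzes the sampling error and constructs the Hamiltonian that defines $v_\lambda$. Section 4 states the limit theorems and a simple repair of the algorithm. Section 5 lists open questions. All proofs are in the appendix.

## 2. Bellman Operators

Let $S=\mathbb R^d/\mathbb Z^d$, and identify functions on $S$ with periodic functions on $\mathbb R^d$. We write $\|\cdot\|$ for the supremum norm and $B(y,r)$ for an open ball. We impose the following conditions.

**(A1)** $A$ is finite, and $u(\cdot,a):S\to\mathbb R$ and $b(\cdot,a):S\to\mathbb R^d$ are $C^\infty$.

**(A2)** Each $\varphi_a$ is an even $C^\infty$ probability density on $\mathbb R^d$ with compact support.

Let $\Sigma_a$ be the covariance matrix of $\varphi_a$. Fix $r>1$ so that all supports lie in $B(0,r-1)$. We take $h$ small enough that $h\|b\|<1$. Constants $C$ may change from line to line but never depend on $h$ or $N$.

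**Definition 2.1:** *The **Bellman operator** for period length $h^2$ is*

$$\Gamma(V)(s)=\max_{a\in A}\left[h^2u(s,a)+\beta\int V\big(s+h^2b(s,a)+hz\big)\varphi_a(z)\,dz\right],\qquad\beta=1-h^2.$$

*Its fixed point is denoted $V_h$.*

For $\psi\in C^2(S)$ put $L_a\psi=b(\cdot,a)\cdot\nabla\psi+\frac12\operatorname{tr}(\Sigma_aD^2\psi)$. Let $c[\psi](s)\in\mathbb R^A$ have coordinates $c_a[\psi](s)=u(s,a)+L_a\psi(s)$. The HJB equation is

$$v=\max_{a\in A}c_a[v].\tag{2.1}$$

Call $H:\mathbb R^A\times\mathbb R^d\to\mathbb R$ a *Hamiltonian* if it is convex, positively homogeneous, nondecreasing in its first argument, and satisfies $H(c+t\mathbf 1,\pi)=H(c,\pi)+t$.

**Lemma 2.1:** *For every Hamiltonian $H$ and every $\eta\ge0$, the equation $\psi=H(c[\psi],\eta\nabla\psi)$ has a unique solution in $C^2(S)$. In particular (2.1) has a unique solution $v\in C^2(S)$. Moreover $\|V_h-v\|\to0$.*

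The next lemma replaces the contraction bound. It controls a value function by a local average of the rewards rather than by their supremum. It is a discrete Alexandrov–Bakelman–Pucci inequality (compare Kuo and Trudinger, 1990), and we prove it by sliding paraboloids as in Savin (2007).

For a function $F$ on $\mathbb R^d$ define

$$F^*(y)=\sup_{B(y,1)}|F|,\qquad\langle F\rangle_\rho=\sup_{y_0}\left(\frac1{|B(y_0,3\rho)|}\int_{B(y_0,3\rho)}(F^*)^d\right)^{1/d}.$$

Fix $\tau\in(0,1)$ such that $\int(e\cdot z)_+\varphi_a(z)\,dz\ge3\tau$ for all $a$ and all unit vectors $e$. Let $\mathcal Q$ be the set of probability measures $q$ on $B(0,r)$ with $\int(e\cdot z)_+q(dz)\ge2\tau$ for all unit vectors $e$.

**Lemma 2.2:** *There is a constant $C_0=C_0(d,r,\tau)$ with the following property. Let $0<\alpha\le1/2$, $1\le\rho\le\alpha^{-1/2}$ and $f,D\ge0$. Let $w$ be continuous on $\mathbb R^d$ and attain its maximum at $y_0$. Suppose that for each $y\in B(y_0,2\rho)$ some $q_y\in\mathcal Q$ satisfies*

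$$w(y)\le\alpha f(y)+(1-\alpha)\int w(y+z)\,q_y(dz),\qquad\Big|\int z\,q_y(dz)\Big|\le D(y).$$

*If $C_0\,\rho\langle D\rangle_\rho\le1$, then $w(y_0)\le C_0\langle f\rangle_\rho$.*

## 3. Random Bellman Operators

Let $\hat\Gamma$ be the operator (1.1) for the model of Section 2. As in Rust (1997), the ratio is set to zero if its denominator vanishes. All limits are taken along a sequence $h\to0$, $N=N(h)$, such that

**(A3)** $m=Nh^d$ satisfies $m/|\log h|^3\to\infty$.

We use the abbreviations

$$\delta=m^{-1/2},\qquad\eta=\delta/h=(Nh^{d+2})^{-1/2},\qquad\epsilon=\delta|\log h|^{1/2}.$$

Thus (A3) says that $\epsilon|\log h|\to0$.

### 3.1 Preliminary Definitions and Inequalities

It is convenient to measure the state in units of $h$, writing $y=s/h$. Let $\mu$ put mass $1/m$ at each point $(s_k+n)/h$, for $k\le N$ and $n\in\mathbb Z^d$. Its expectation is Lebesgue measure. Define the empirical process $W=\sqrt m\,(\mu-dy)$, and write

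$$W[g](y)=\int g(x-y)\,W(dx),\qquad P_aF(y)=\int F(y+z)\varphi_a(z)\,dz,\qquad j_a(z)=z\varphi_a(z).$$

Note that $P_aW[g]=W[\varphi_a*g]$. In the new units

$$\hat\Gamma(\Psi)(y)=\max_{a\in A}\left[h^2u(hy,a)+\beta\int\Psi(y+z)\,q_{y,a}(dz)\right],\tag{3.1}$$

where $q_{y,a}$ is the probability measure proportional to $\varphi_a(z-hb(hy,a))\,\mu(y+dz)$. Formula (3.1) also makes sense for nonperiodic $\Psi$.

The size of the sampling error near $y$ is measured by

$$Z_L(y)=\sup\big\{|W[g](y)|:\ g\in C_c^\infty(B(0,L)),\ \|g\|_{C^{d+1}}\le1\big\}.$$

We write $Z$ for $Z_L$ with a sufficiently large $L$ that does not depend on $h$. In the *Poisson model*, the number of sample points is Poisson with mean $N$ and the normalizations are unchanged.

**Lemma 3.1:** *In both the original and the Poisson model, $(EZ(y)^p)^{1/p}\le C(\sqrt p+p\delta)$ for all $p\ge1$. For each $K$ there is a $C$ such that, for small $h$, the event*

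$$\|Z\|\le C|\log h|^{1/2}\tag{3.2}$$

*has probability at least $1-h^K$. On this event, uniformly in $y$, $a$ and Lipschitz functions $g$ on $B(0,r)$,*

$$\int z\,q_{y,a}(dz)=hb(hy,a)+\delta W[j_a](y)+o(\delta)Z(y),\tag{3.3}$$

$$\Big|\int g\,dq_{y,a}-\int g\,\varphi_a\,dz\Big|\le o(1)\operatorname{Lip}(g).\tag{3.4}$$

In particular, for small $h$ on the event (3.2), $\hat V$ is continuous, $q_{y,a}\in\mathcal Q$, and the second moments of $q_{y,a}$ equal $\Sigma_a+o(1)$.

**Definition 3.1:** *A **local field** is a random function $Y(y)$ obtained by applying a fixed functional to the restriction of $W(y+\cdot)$ to a fixed ball, such that $|Y|\le C(1+Z)$. It is a **corrector** if its Lipschitz constant on $B(y,r)$ is also at most $C(1+Z(y))$. Its **size** is*

$$\nu(Y)=\limsup_{h\to0}\big(E\,Y^*(0)^d\big)^{1/d},$$

*where the expectation is taken in the Poisson model.*

For the rest of this section we assume $N\le h^{-d-3}$, which covers every case in which these results are used. We set $\rho=(m|\log h|^3)^{1/4}$. Then

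$$h\rho\to0,\qquad\delta\rho\to0,\qquad\rho/|\log h|^{3/2}\to\infty.\tag{3.5}$$

**Lemma 3.2:** *There is a constant $C_1=C_1(d)$ such that, for every local field $Y$ and every $\sigma>\nu(Y)$, we have $\langle Y\rangle_\rho\le C_1\sigma$ with probability tending to one.*

### 3.2 The Value of the Sampling Error

Suppose the value function has gradient $\nabla\psi$ near some state. By (3.3), sampling error then acts like an extra reward $\pi\cdot W[j_a](y)$ per unit of time, where $\pi=\eta\nabla\psi$. This suggests an auxiliary DDP with operator

$$T_{c,\pi}(\chi)(y)=\max_{a\in A}\big[c_a+\pi\cdot W[j_a](y)+P_a\chi(y)\big].$$

**Definition 3.2:** *Replace $W$ by Gaussian white noise $\mathbb W$ on $\mathbb R^d$. Let $X_\alpha$ be the solution of $X=T_{c,\pi}((1-\alpha)X)$ obtained by successive approximations from zero. The **effective Hamiltonian** is*

$$H(c,\pi)=\lim_{\alpha\downarrow0}\alpha\,EX_\alpha(0).$$

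Thus $H$ is the best long-run average reward in a frozen Gaussian environment. It depends only on the densities $\varphi_a$.

**Theorem 3.1:** *The limit exists and is a Hamiltonian. For each $(c,\pi)$ and $\sigma>0$ there is a corrector $\chi$ such that*

$$\nu\big(T_{c,\pi}(\chi)-\chi-H(c,\pi)\big)<\sigma.$$

The next result determines exactly when the environment has value to the agent.

**Theorem 3.2:** *We always have $H(c,\pi)\ge\max_ac_a$. If the $\varphi_a$ are all equal, then equality holds. If they are not all equal, then the inequality is strict for every $c$ and every $\pi\ne0$.*

The last result of this section links $H$ to the random value function. It allows $\eta$ to be unbounded.

**Theorem 3.3:** *Let $\psi\in C^2(S)$, let $\bar s$ minimize $\hat V-\psi$, and put $\bar\pi=\eta\nabla\psi(\bar s)$. Then*

$$\hat V(\bar s)\ge H\big(c[\psi](\bar s),\bar\pi\big)-o_p(1)\,(1+|\bar\pi|).$$

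*If instead $\bar s$ maximizes $\hat V-\psi$, then $\hat V(\bar s)\le H(c[\psi](\bar s),\bar\pi)+o_p(1)(1+|\bar\pi|)$.*

The use of discounted problems and perturbed test functions is standard in homogenization (Evans, 1989; Caffarelli, Souganidis and Wang, 2005). The idea of combining a sensitivity estimate with a concentration inequality is also borrowed from that literature (see Armstrong and Lin, 2017).

## 4. Sample Size Thresholds for Random Successive Approximations

Conditions (A1)–(A3) are in force throughout this section. We begin with problems in which the agent controls only utility and drift.

**Theorem 4.1:** *If the $\varphi_a$ are all equal, then $\|\hat V-v\|\to0$ in probability.*

For general shocks, the limit is determined by $Nh^{d+2}$.

**Theorem 4.2:** *If $Nh^{d+2}\to\infty$, then $\|\hat V-v\|\le O_p((Nh^{d+2})^{-1/2})+o(1)$. If $Nh^{d+2}\to\lambda\in(0,\infty)$, then $\|\hat V-v_\lambda\|\to0$ in probability, where $v_\lambda$ is the $C^2$ solution of*

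$$v_\lambda=H\big(c[v_\lambda],\lambda^{-1/2}\nabla v_\lambda\big).\tag{4.1}$$

Equation (4.1) is itself a control problem. The function $H$ is the support function of a compact convex set of pairs $(\theta,x)$, where $\theta$ is a probability vector on $A$ and $x\in\mathbb R^d$. An agent who uses the actions with frequencies $\theta$ may add the drift $\lambda^{-1/2}x$ at no charge.

**Theorem 4.3:** *Suppose the $\varphi_a$ are not all equal.*

*(i) If $\max_au(s,a)$ is not constant in $s$, then $v_\lambda(s)>v(s)$ for all $s\in S$ and all $\lambda\in(0,\infty)$.*

*(ii) If $Nh^{d+2}\to0$, then $\|\hat V-u_{\max}\|\to0$ in probability, where $u_{\max}=\max_{s,a}u(s,a)$.*

**Corollary:** *Suppose the $\varphi_a$ are not all equal and $\max_au(s,a)$ is not constant in $s$. Then $\|\hat V-V_h\|\to0$ in probability if and only if $Nh^{d+2}\to\infty$.*

Two examples show how little is needed for failure. Take $N=\lceil h^{-d-1}\rceil$.

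First, let two actions have the same nonconstant utility, the same drift and the same covariance, but different shock densities. In the diffusion limit they are the same action. By Theorem 4.1 the algorithm evaluates either of them correctly. When both are available, it returns $u_{\max}$ everywhere.

Second, start from any problem covered by Theorem 4.1, and add one action with a different shock density and a utility so low that it is never optimal in (2.1). This leaves $v$ unchanged, but the limit of $\hat V$ becomes $u_{\max}$, however large the fixed penalty.

The failure can be prevented by matching conditional means, a familiar device in Markov chain approximation (Kushner and Dupuis, 2001; Farmer and Toda, 2017). Let $\bar z$ and $\bar\Sigma$ be the mean and covariance of $q_{y,a}$. Multiply $q_{y,a}(dz)$ by

$$1+(z-\bar z)^\top\bar\Sigma^{-1}\big(hb(hy,a)-\bar z\big)\tag{4.2}$$

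whenever this factor is defined and positive on $B(0,r)$. The resulting operator uses the same sample, and is still a self-approximating monotone contraction.

**Theorem 4.4:** *The fixed point of the reweighted operator converges uniformly to $v$ in probability.*

## 5. Extensions and Conjectures

This paper has shown that, for the class (A1)–(A3), control over the shock distribution forces the number of sample points reachable in one period to be large relative to the horizon $1/(1-\beta)$. The dimension is fixed in all our results. They concern a particular algorithm, and Theorem 4.4 shows that they are not lower bounds on the complexity of the problem.

We conjecture that (A3) can be weakened to $m/|\log h|\to\infty$, and that the theorems extend to Gaussian shocks. Shock densities that vary with the state but not with the action are a more delicate case, because our proof of Theorem 4.1 uses exact reversibility. We also have no formula for $H$.

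Finally, Rust conjectured that low-discrepancy points would outperform random ones. Such points also perturb conditional means, although by less. It would be interesting to find the corresponding threshold for Sobol' points.

## 6. Appendix: Proofs of Propositions

**Proof of Lemma 2.1:** A Hamiltonian is the support function of a compact convex set of pairs $(\theta,x)$ with $\theta$ a probability vector. Using a countable dense subset, write the equation as $\sup_k(\mathcal L_k\psi+f_k)=0$. The $\mathcal L_k$ are uniformly elliptic with zeroth-order coefficient $-1$, and their coefficients and the $f_k$ are uniformly bounded in $C^2$.

The comparison principle and Perron's method give a unique continuous periodic viscosity solution (Crandall, Ishii and Lions, 1992). By the Evans–Krylov theorem, the Dirichlet problem for such an equation on a ball, with continuous boundary data, has a solution that is $C^2$ in the interior (Gilbarg and Trudinger, 1983, Theorem 17.18). By comparison, the viscosity solution is therefore $C^2$.

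Finally, Taylor's formula gives $\|\Gamma(v)-v\|=o(h^2)$, so $\|V_h-v\|\le o(h^2)/(1-\beta)\to0$. ∎

**Proof of Lemma 2.2:** Assume $M=w(y_0)>0$, and put $\kappa=\alpha M/r^2$. For each $x\in B(y_0,\rho)$ choose a maximizer $y$ of $w-\frac\kappa2|\cdot-x|^2$, which we call the contact point of $x$. Comparison with $y_0$ gives $|y-x|<\rho$ and $w(y)\ge M-\kappa\rho^2/2\ge M/2$.

Let $\Pi_x=\frac\kappa2|\cdot-x|^2+\text{const}$ be the paraboloid that touches $w$ from above at $y$. Then

$$\int\Pi_x(y+z)\,q_y(dz)\le w(y)+\kappa\rho D(y)+\alpha M/2.$$

Combining this with the hypothesis and $w(y)\ge M/2$, we obtain

$$\int(\Pi_x-w)(y+z)\,q_y(dz)\le2\kappa g(y),\qquad g=r^2f/M+\rho D.\tag{6.1}$$

Let $x'\ne x$ have a contact point $y'$ with $|y'-y|\le\tau$. The function $\Pi_x-\Pi_{x'}$ is affine with gradient $\kappa(x'-x)$, is nonnegative at $y'$, and is at most $\Pi_x-w$. With $e=(x'-x)/|x'-x|$ this gives

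$$(\Pi_x-w)(y+z)\ge\kappa|x'-x|\,(e\cdot z-\tau)_+.$$

Since $q_y\in\mathcal Q$, (6.1) implies $|x'-x|\le2g(y)/\tau$.

Cover $B(y_0,2\rho)$ by grid cubes $Q$ of diameter $\tau$. The points $x$ whose contact points lie in $Q$ are contained in a ball of radius $(2/\tau)\inf_Qg^*$. These balls cover $B(y_0,\rho)$, so $\rho^d\le C\int_{B(y_0,3\rho)}(g^*)^d$. Hence

$$1\le C\big(r^2\langle f\rangle_\rho/M+\rho\langle D\rangle_\rho\big),$$

and $C_0=2Cr^2$ has the required property. ∎

**Proof of Lemma 3.1:** Let $\zeta$ be a smooth cutoff that equals one on $B(0,L)$ and is supported in the centered cube of side $4L$. Expand the functions $g$ in the definition of $Z_L$ in the Fourier basis $(e_n)$ of this cube. This gives

$$Z_L(y)\le C\sum_{n\in\mathbb Z^d}(1+|n|)^{-d-1}\,|W[\zeta e_n](y)|.$$

Each $W[\zeta e_n](y)$ is a centered sum, or a centered Poisson sum, of independent terms of size $O(\delta)$ with total variance $O(1)$. Bernstein's inequality bounds its $L^p$ norm by $C(\sqrt p+p\delta)$, and Minkowski's inequality gives the first claim.

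For (3.2), cover a period cell by $O(h^{-d})$ unit balls, and apply Markov's inequality to $Z_{L+1}$ at their centers with $p=(K+d+1)|\log h|$.

On the event (3.2), the normalizing constant of $q_{y,a}$ is $1+O(\epsilon)$. With $b=b(hy,a)$,

$$\int(z-hb)\varphi_a(z-hb)\,\mu(y+dz)=\delta W[j_a(\cdot-hb)](y)=\delta W[j_a](y)+O(\delta hZ(y)).$$

This proves (3.3). For (3.4), assume $g(0)=0$, extend $g$ to $\mathbb R^d$, and mollify it at scale $t$. The left side is then at most $C(t+h+\epsilon t^{-d})\operatorname{Lip}(g)$. Take $t=\epsilon^{1/(d+1)}$. ∎

**Proof of Lemma 3.2:** Work first in the Poisson model, and fix $K$. On the event (3.2), $(Y^*)^d$ equals its truncation at $B=C|\log h|^{d/2}$. The integrals of the truncated field over unit cubes lie in $[0,B]$ and have means at most $\sigma^d$ for small $h$.

Every ball of radius $3\rho$ lies in a lattice cube of side between $6\rho$ and $7\rho$. By periodicity, only $O(h^{-d})$ such cubes are needed. Since $Y$ has bounded range and $h\rho\to0$, the unit cubes inside one of them split into a bounded number of families, each consisting of $n\ge\rho^d/C$ cubes with independent integrals.

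By Chernoff's bound, the sum over a family exceeds $2n\sigma^d$ with probability at most $\exp(-n\sigma^d/3B)$. By (3.5) this is smaller than every power of $h$. The conclusion therefore fails with probability $O(h^K)$.

Conditioning on exactly $N$ points multiplies this probability by at most $C\sqrt N$, which is polynomial in $1/h$. Take $K$ large. ∎

**Proof of Theorem 3.1:** Write $T=T_{c,\pi}$. Since $|P_aF|$ on $B(0,1)$ is at most $C\int_{B(0,r+1)}|F|$, every stationary field $F$ satisfies

$$E\,(P_aF)^*(0)^d\le C\,E|F(0)|^d.\tag{6.2}$$

*Step 1: comparison.* Let $\chi,\chi'$ be correctors, let $Y,Y'\ge0$ be local fields, and let $\kappa,\kappa'$ be numbers. We claim that

$$T\chi-\chi\ge\kappa-Y\ \text{ and }\ T\chi'-\chi'\le\kappa'+Y'\quad\Longrightarrow\quad\kappa-\kappa'\le C_2\big(\nu(Y)+\nu(Y')\big),\tag{6.3}$$

where $C_2=C_0C_1$. Indeed, the hypotheses give

$$\chi-\chi'\le\max_aP_a(\chi-\chi')+Y+Y'-(\kappa-\kappa').$$

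On the event (3.2), the periodic function $w=h^2(\chi-\chi')+\kappa-\kappa'$ equals $\kappa-\kappa'+o(1)$ uniformly. It follows that

$$w\le(1-h^2)\max_aP_aw+h^2\big(Y+Y'+o(1)\big).$$

Lemma 2.2 with $\alpha=h^2$ and $D=0$, together with Lemma 3.2, proves (6.3).

*Step 2: concentration in the Gaussian model.* Let $X^0=0$ and $X^{n+1}=T((1-\alpha)X^n)$. Then

$$|X^{n+1}-X^n|(y)\le(1-\alpha)^n\sup_{B(y,nr+1)}|X^1|.$$

The moments of this supremum grow polynomially in $n$. So $X^n\to X_\alpha$ locally uniformly, almost surely and in every $L^p$.

Shift $\mathbb W$ by a density $k\in L^2(\mathbb R^d)$. The rewards change by at most

$$f(y)=\max_a\Big|\int\pi\cdot j_a(z)\,k(y+z)\,dz\Big|,$$

which is continuous and vanishes at infinity. Hence $\alpha X_\alpha$ changes by at most the solution $w$ of $w=\alpha f+(1-\alpha)\max_aP_aw$, which has the same two properties.

We have $f^*(y)\le C\|k\|_{L^2(B(y,r+1))}$, so $\int(f^*)^p\le C\|k\|_2^p$ for $p=\max(d,2)$. Lemma 2.2, with radius $\alpha^{-1/2}$ and $D=0$, gives

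$$w\le C\alpha^{d/2p}\|k\|_2\le C\alpha^{1/4}\|k\|_2.$$

A functional of white noise that is $\Lambda$-Lipschitz under $L^2$ shifts deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2\Lambda^2}$ (Bogachev, 1998, Section 4.5). Therefore $\alpha X_\alpha(0)-\alpha EX_\alpha(0)$ has $L^d$ norm at most $C\alpha^{1/4}$.

*Step 3: correctors.* Put $\chi=(1-\alpha)X_\alpha$ and $\kappa_\alpha=(1-\alpha)\alpha EX_\alpha(0)$. Then

$$T\chi-\chi-\kappa_\alpha=\alpha X_\alpha-\kappa_\alpha=\max_a\Big[\alpha\big(c_a+\pi\cdot\mathbb W[j_a]\big)+(1-\alpha)P_a\big(\alpha X_\alpha-\alpha EX_\alpha(0)\big)\Big].$$

By Step 2 and (6.2), the supremum of the absolute value of this residual on $B(0,1)$ has $L^d$ norm at most $C\alpha^{1/4}$. The same holds, with $2C$ in place of $C$, for $\chi=(1-\alpha)X^n$ and a large $n=n(\alpha)$.

Now construct this last $\chi$ from $W$ instead of $\mathbb W$. It is a corrector. The supremum of its residual on $B(0,1)$ is a Lipschitz function, in the supremum norm, of the fields $W[j_a]$ on a fixed ball. These fields converge in law to $\mathbb W[j_a]$: the central limit theorem gives the finite-dimensional distributions, and Lemma 3.1 gives tightness and uniform integrability. Hence

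$$\nu(T\chi-\chi-\kappa_\alpha)\le C\alpha^{1/4}.$$

By (6.3), $\kappa_\alpha$ is Cauchy as $\alpha\to0$. This proves that $H$ exists and provides the required correctors. The four properties of a Hamiltonian hold for $\alpha EX_\alpha(0)$ and pass to the limit. ∎

**Proof of Theorem 3.2:** By (6.3) and Theorem 3.1, for any corrector $\chi$ and local field $Y\ge0$,

$$T\chi-\chi\ge\kappa-Y\quad\Longrightarrow\quad H(c,\pi)\ge\kappa-C_2\,\nu(Y),\tag{6.4}$$

and similarly for upper bounds.

*Step 1: one action gains nothing.* Let $a$ maximize $c_a$, and write $J_{a'}=\pi\cdot j_{a'}$ for each action $a'$. Put

$$k_n=\sum_{t=0}^{n-1}\varphi_a^{*t}*J_a,\qquad g_n=\varphi_a^{*n}*J_a.$$

Then $W[J_a]+(P_a-I)W[k_n]=W[g_n]$.

The Fourier transform $\hat\varphi_a$ is real, and $|\hat\varphi_a|<1$ away from the origin. So $\|g_n\|_2\to0$ by dominated convergence. By (6.2) and the central limit theorem, $\nu(W[g_n])\le C\|g_{n-1}\|_2\to0$.

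Taking $\chi=W[k_n]$ in (6.4) gives $H\ge c_a$. If all the densities are equal, then $T\chi-\chi=c_a+W[g_n]$, and so $H=c_a$.

*Step 2: a second action has a nonzero advantage.* Let $\pi\ne0$ and $\varphi_{a'}\ne\varphi_a$. Then

$$W[J_{a'}]+(P_{a'}-I)W[k_n]=W[g_n'],\qquad g_n'=J_{a'}+\varphi_{a'}*k_n-k_n.$$

Define $\varrho=(1-\hat\varphi_{a'})/(1-\hat\varphi_a)$ on $\mathbb R^d\setminus\{0\}$. It is smooth, and it is bounded because numerator and denominator are both comparable to $\min(1,|\omega|^2)$. Since $\hat J_a=i\,\pi\cdot\nabla\hat\varphi_a$, we have the following convergence in $L^2$:

$$\hat g_n'=\hat J_{a'}-\varrho\,(1-\hat\varphi_a^n)\hat J_a\ \longrightarrow\ \hat g':=\hat J_{a'}-\varrho\hat J_a=-i\,(1-\hat\varphi_a)\,\pi\cdot\nabla\varrho.$$

If $g'=0$, then $\varrho$ is constant on every half-line parallel to $\pi$ that avoids the origin. Every $\omega\ne0$ lies on such a half-line, and $\varrho\to1$ at infinity. Thus $\varrho\equiv1$, which contradicts $\varphi_{a'}\ne\varphi_a$. Hence $\|g'\|_2>0$.

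*Step 3: using the advantage.* Put $\Lambda=c_a-c_{a'}\ge0$, and define

$$G(x)=\min\{1,(x-\Lambda-1)_+\},\qquad G_n=G(W[g_n']),\qquad\gamma=E\,G(\|g'\|_2\,\xi),$$

where $\xi$ is standard normal. By Step 2, $\gamma>0$. For an integer $\ell\ge2$ consider the corrector

$$\chi=W[k_n]+\frac1{2\ell}\sum_{t=0}^{\ell-1}P_a^tG_n.$$

Its second term lies in $[0,1/2]$.

Where $G_n=0$, action $a$ gives $T\chi-\chi\ge c_a+W[g_n]+P_a^\ell G_n/(2\ell)$. Where $G_n>0$, action $a'$ gives

$$T\chi-\chi\ge c_a-\Lambda+W[g_n']-\tfrac12\ge c_a+\tfrac12.$$

In both cases $T\chi-\chi\ge c_a+P_a^\ell G_n/(2\ell)-|W[g_n]|$. Applying (6.4) and letting $n\to\infty$,

$$H(c,\pi)\ge c_a+\frac1{2\ell}\Big(\gamma-C_2\limsup_{n\to\infty}\nu\big(P_a^\ell G_n-\gamma\big)\Big).\tag{6.5}$$

It remains to show that the limit superior tends to zero as $\ell\to\infty$. By (6.2) and boundedness, it suffices to estimate the $L^2$ norm of $P_a^{\ell-1}G_n(0)-\gamma$ in the Poisson model. For fixed $n_0$ and small $h$, this norm is at most

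$$\|g_n'-g_{n_0}'\|_2+C(n_0)\,\|\varphi_a^{*(\ell-1)}\|^{1/2}+|EG_{n_0}(0)-\gamma|.$$

The first term comes from $\operatorname{Lip}(G)=1$ and $EW[g](0)^2=\|g\|_2^2$. The second bounds the standard deviation of $P_a^{\ell-1}G_{n_0}(0)$, using the bounded range of dependence of $G_{n_0}$.

Let $h\to0$, $n\to\infty$, $\ell\to\infty$ and $n_0\to\infty$, in that order. The first term vanishes by Step 2, the second because $\|\varphi_a^{*\ell}\|\le\int|\hat\varphi_a|^\ell\to0$, and the third by the central limit theorem. So the right side of (6.5) exceeds $c_a$ for large $\ell$. ∎

**Proof of Theorem 3.3:** Put $\bar c=c[\psi](\bar s)$ and $\Theta=1+|\bar\pi|$, and fix $\sigma>0$. The random pair $(\bar c,\bar\pi)/\Theta$ lies in a fixed compact set. Choose a finite $\sigma$-net of that set and, for each of its points, a corrector as in Theorem 3.1. We work on the event that (3.2) holds and that Lemma 3.2 holds for $Z_r$, for $Z$, and for these finitely many residuals.

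Let $\chi$ be $\Theta$ times the corrector of the nearest net point. By homogeneity and the Lipschitz continuity of $H$,

$$|T_{\bar c,\bar\pi}(\chi)-\chi-H(\bar c,\bar\pi)|\le\Theta Y,\qquad\langle Y\rangle_\rho\le C_3\sigma.\tag{6.6}$$

Here $Y$ is the absolute residual at the net point plus $C\sigma(1+Z_r)$, and $C_3$ does not depend on $\sigma$. Define on $\mathbb R^d$

$$\Psi(y)=\psi(hy)-\epsilon|hy-\bar s|^2+h^2\chi(y),\qquad w(y)=\Psi(y)-\hat V(hy),$$

and let $y_0$ maximize $w$.

We have $\|\chi\|\le C\Theta\epsilon/\delta$ and $\Theta\le C(1+\delta/h)$, so $h^2\|\chi\|\to0$. Comparing $w(y_0)$ with $w(\bar s/h)$ gives $|hy_0-\bar s|^2\le Ch^2\Theta/\delta$. Since $\delta\ge h^{3/2}$, this and (3.5) show that, uniformly for $y\in B(y_0,2\rho)$,

$$|hy-\bar s|=o(1),\qquad\eta\,|hy-\bar s|\le C(\delta\Theta)^{1/2}+2\delta\rho=o(\Theta).$$

On this ball, apply Taylor's formula and (3.3) to the smooth part of $\Psi$, and apply (3.4) to $\chi$. This gives

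$$h^{-2}\!\int\big(\Psi(y+z)-\Psi(y)\big)q_{y,a}(dz)=L_a\psi(\bar s)+\bar\pi\cdot W[j_a](y)+(P_a-I)\chi(y)+o(\Theta)(1+Z(y)).$$

By (3.1) and (6.6), therefore,

$$\big|h^{-2}(\hat\Gamma\Psi-\Psi)-\kappa\big|\le f,\qquad\kappa=H(\bar c,\bar\pi)-\psi(\bar s),\qquad f=\Theta Y+o(\Theta)(1+Z).$$

Since $\hat V$ is a fixed point of $\hat\Gamma$, it follows that on $B(y_0,2\rho)$

$$w(y)+\kappa\le h^2f(y)+\beta\max_a\int\big(w(y+z)+\kappa\big)\,q_{y,a}(dz).$$

By (3.3) we may take $D=C(h+\delta Z)$, and $\rho\langle D\rangle_\rho\to0$ by (3.5). Lemma 2.2 with $\alpha=h^2$ gives $w(y_0)+\kappa\le2C_0C_3\sigma\Theta$ for small $h$. Finally,

$$w(y_0)\ge w(\bar s/h)=\psi(\bar s)-\hat V(\bar s)-o(1).$$

Since $\sigma$ is arbitrary, the first claim follows. For the second, reverse the sign of the quadratic term in $\Psi$, take $w=\hat V(h\,\cdot)-\Psi$, and apply Lemma 2.2 to $w-\kappa$. ∎

**Proof of Theorem 4.1:** Write $\varphi$ and $P$ for the common density and averaging operator, and work on the event (3.2). We construct coordinates in which the undrifted sampled chain is a martingale, as in the theory of reversible random walks (Kozlov, 1985). Let $\mathbb T$ be a period cell of the lattice $h^{-1}\mathbb Z^d$.

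*Step 1: existence.* We seek $R(y)=y+\chi(y)$, with $\chi:\mathbb R^d\to\mathbb R^d$ periodic, such that

$$\int\varphi(x-y)\big(R(x)-R(y)\big)\mu(dx)=0\quad\text{for all }y.\tag{6.7}$$

At the sample points this is a finite linear system for $\chi$ whose matrix is a symmetric graph Laplacian. Its right side sums to zero over each connected component, because $z\varphi(z)$ is odd. So the system has a solution.

Equation (6.7) then defines a smooth extension to all $y$. Normalize it so that $\chi(0)=0$, and let $M=\|\nabla R\|$.

*Step 2: the coordinates are close to the identity.* The measure $\mu$ gives bounded mass to unit balls, and $\int\varphi(x-y)\mu(dx)=1+O(\epsilon)$. Differentiating (6.7) repeatedly therefore bounds all derivatives of $R$ of orders $1,\dots,d+1$ by $CM$. Differentiating once gives

$$\partial_iR(y)\int\varphi(x-y)\mu(dx)=-\int\partial_i\varphi(x-y)\big(R(x)-R(y)\big)\mu(dx).$$

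Replacing $\mu$ by Lebesgue measure costs $O(\epsilon M)$, so

$$\|\nabla\chi-\nabla P\chi\|\le C\epsilon M.\tag{6.8}$$

For a smooth periodic scalar function $g$ and periodic signed measures $\mu_1,\mu_2$, define

$$\mathcal E(\mu_1,\mu_2)=\int_{y\in\mathbb T}\int_{x\in\mathbb R^d}\varphi(x-y)\big(R(x)-R(y)\big)\big(g(x)-g(y)\big)\mu_1(dx)\mu_2(dy).$$

This form is symmetric. Symmetry and (6.7) give $\mathcal E(\mu,\mu)=0$, while $\mathcal E(dy,dy)=2\int_{\mathbb T}\chi\,(I-P)g$. The difference of the two is $\delta\,\mathcal E(W,\mu+dy)$.

In this difference, the inner integral multiplied by $\delta$ is at most $C\epsilon M$ times the supremum on $B(y,r)$ of the derivatives of $g$ of orders $1,\dots,d+1$. The local Sobolev embedding $W^{d,1}\subset L^\infty$ then yields

$$\Big|\int_{\mathbb T}\chi\,(I-P)g\Big|\le C\epsilon M\sum_{1\le|\mathbf n|\le2d+1}\|\partial^{\mathbf n}g\|_{L^1(\mathbb T)}.\tag{6.9}$$

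Given $y_0$ and $i$, choose $g$ by Fourier series so that $(I-P)g$ is the periodization of $-\partial_i\varphi(\cdot-y_0)$. The left side of (6.9) is then $|\partial_iP\chi(y_0)|$.

Up to a translation and a factor of modulus one, $\partial^{\mathbf n}g$ has symbol $\omega^{\mathbf n}\omega_i\hat\varphi/(1-\hat\varphi)$, evaluated at the nonzero points of the dual lattice. All these points satisfy $|\omega|\ge h$. Since $|\mathbf n|\ge1$, the $k$-th derivatives of the symbol are $O(|\omega|^{-k})$ near zero, and they decay rapidly at infinity.

A smooth dyadic partition splits the symbol on $|\omega|\ge h$ into $O(|\log h|)$ pieces. By scaling, each piece is the Fourier transform of a function with $L^1$ norm at most $C$. Periodization does not increase $L^1$ norms, so $\|\partial^{\mathbf n}g\|_{L^1(\mathbb T)}\le C|\log h|$.

Combining (6.8) and (6.9),

$$\|\nabla\chi\|\le C\epsilon|\log h|\,(1+\|\nabla\chi\|).$$

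By (A3), $\|\nabla\chi\|\to0$, and hence also $h\|\chi\|\to0$.

*Step 3: conclusion.* Let $\Delta(z)=R(y+z)-R(y)$, which equals $z+o(1)$ uniformly on $B(0,r)$. By (6.7), with $b=b(hy,a)$,

$$\int\varphi(z-hb)\Delta(z)\,\mu(y+dz)=-h\int\big(b\cdot\nabla\varphi(z)\big)\Delta(z)\,\mu(y+dz)+O(h^2)=hb+o(h).$$

Thus, under $q_{y,a}$, the increment $\Delta$ has mean $hb+o(h)$ and second moments $\Sigma_a+o(1)$.

For the periodic function $\Psi(y)=v(hR(y))$, Taylor's formula and (2.1) give $\|\hat\Gamma\Psi-\Psi\|=o(h^2)$. The contraction property gives $\|\hat V(h\,\cdot)-\Psi\|\to0$. Since $\|\Psi-v(h\,\cdot)\|\to0$, the theorem follows. ∎

**Proof of Theorem 4.2:** Suppose first that $\eta\to0$, and work on the event (3.2). Put $\Psi(y)=v(hy)$. Taylor's formula, (3.3) and (3.4) give $|\hat\Gamma\Psi-\Psi|\le h^2f$ with $f=C\eta Z+o(1)$. Hence both functions $w=\pm(\hat V(h\,\cdot)-\Psi)$ satisfy

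$$w(y)\le h^2f(y)+\beta\max_a\int w(y+z)\,q_{y,a}(dz).$$

Apply Lemma 2.2 with $\alpha=h^2$, $D=C(h+\delta Z)$ and radius $t/h$, where $t<1/6$ is a small constant. By periodicity, $\langle Z\rangle_{t/h}^d$ is at most $Ct^{-d}$ times the average of $(Z^*)^d$ over a period cell. That average has bounded expectation by Lemma 3.1. Therefore

$$(t/h)\langle D\rangle_{t/h}\le Ct+O_p(\eta),$$

and the lemma applies with probability tending to one. It gives $\|\hat V-v\|\le O_p(\eta)+o(1)$.

Now suppose $\eta\to\lambda^{-1/2}\in(0,\infty)$. Apply Theorem 3.3 with $\psi=v_\lambda$. Then $\bar\pi$ is bounded, and (4.1) gives $H(c[v_\lambda](\bar s),\bar\pi)=v_\lambda(\bar s)+o(1)$. So $\min(\hat V-v_\lambda)\ge-o_p(1)$ and $\max(\hat V-v_\lambda)\le o_p(1)$. ∎

**Proof of Theorem 4.3:** (i) Let $a(s)$ attain the maximum in (2.1). By Theorem 3.2, $v_\lambda\ge c_{a(s)}[v_\lambda]$, so $w=v_\lambda-v$ satisfies $L_{a(s)}w-w\le0$. Evaluating this at a minimum of $w$ shows that $w\ge0$. By Hopf's strong maximum principle, either $w>0$ everywhere or $w\equiv0$.

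In the second case $H(c[v],\lambda^{-1/2}\nabla v)=\max_ac_a[v]$ everywhere. Theorem 3.2 then forces $\nabla v\equiv0$, and (2.1) makes $\max_au(s,a)$ constant.

(ii) On the event (3.2) we have $\hat V\le u_{\max}$. Fix $\sigma>0$ and an open cube $Q$ on which $\max_au(s,a)>u_{\max}-\sigma$. Choose a smooth $\psi$ on $S$ whose critical points all lie in $Q$. For example, take $\psi(s)=\sum_i\psi_i(s^i)$, where $\psi_i$ is a function on the circle whose critical points lie in the $i$-th side of $Q$. Rescale $\psi$ so that $\|\psi\|\le\sigma$ and $\|L_a\psi\|\le\sigma$ for all $a$.

By Theorem 3.2 and continuity, $\gamma_0=\min_{|\pi|=1}H(0,\pi)$ is positive. Monotonicity and homogeneity give $H(c,\pi)\ge\min_ac_a+\gamma_0|\pi|$. At a minimizer $\bar s$ of $\hat V-\psi$, Theorem 3.3 therefore yields

$$u_{\max}\ge-C+\gamma_0|\bar\pi|-o_p(1)(1+|\bar\pi|).$$

So $\bar\pi=\eta\nabla\psi(\bar s)$ is bounded with probability tending to one. Since $\eta\to\infty$ and $|\nabla\psi|$ is bounded away from zero outside $Q$, we have $\bar s\in Q$ with probability tending to one.

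Theorems 3.3 and 3.2 now give

$$\hat V(\bar s)\ge\max_ac_a[\psi](\bar s)-o_p(1)\ge u_{\max}-2\sigma-o_p(1).$$

By the choice of $\bar s$, $\min\hat V\ge\hat V(\bar s)-2\sigma$. Since $\sigma$ is arbitrary, the claim follows. ∎

**Proof of Corollary to Theorem 4.3:** Sufficiency follows from Theorem 4.2 and Lemma 2.1. If $Nh^{d+2}$ does not tend to infinity, it converges along a subsequence to some $\lambda\in[0,\infty)$. Along that subsequence $\hat V$ tends to $v_\lambda$ or to the constant $u_{\max}$. Neither equals $v$, by Theorem 4.3(i) and because $v$ is not constant. ∎

**Proof of Theorem 4.4:** On the event (3.2), the factor (4.2) is $1+o(1)$ uniformly. The reweighted measure has total mass one, mean exactly $hb(hy,a)$, and second moments $\Sigma_a+o(1)$. By Taylor's formula, the reweighted operator moves $v$ by $o(h^2)$ in the supremum norm. The contraction property completes the proof. ∎
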